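# Sharp Thresholds for the Decoupling of Dominant Z-Eigenpairs of Tensor Kronecker Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colley, Nassar, and Gleich state that dominant Z-eigenpairs of real symmetric $k$-mode tensors multiply under the Kronecker product. This is known when one factor is nonnegative, but it fails for signed tensors, even of size $2\times2\times2$. We find the range of orders and dimensions in which it holds with no sign condition. For complex symmetric tensors, and for real ones whose real and complex spectral norms agree, decoupling holds if the smaller dimension is at most $k-2$. The largest dimension up to which it always holds for these tensors is $2k(\ln k+\ln\ln k+O(\ln\ln\ln k))$. For general real symmetric tensors we give a sufficient order, in terms of the smaller dimension and the ratios of complex to real norms, that is optimal in the worst case up to a constant factor. For the Kronecker square of a real Gaussian symmetric tensor, decoupling breaks down at dimension $(2+o(1))k\ln k$.

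**Key words.** Tensor Kronecker product, Z-eigenvectors, spectral norm, geometric measure of entanglement

## 1. Introduction

The dominant eigenpair of a Kronecker product of symmetric matrices can be read off from its factors. Colley, Nassar, and Gleich (2023, Theorem 3.3 of the arXiv version) assert the same for Z-eigenpairs of all real symmetric tensors, and build a graph matching algorithm on it. The assertion is repeated by Pickard et al. (2024) and by Kulkarni, Colley, and Gleich (2025).

The statement needs a hypothesis. Take the $2\times2\times2$ tensor with $Ax^3=x_1^3-3x_1x_2^2$. On the unit circle this form is $\cos3\phi$, so its dominant eigenvalue is $1$. It has four nonzero entries, each $\pm1$, and therefore
$$(A\otimes A)\operatorname{vec}(I/\sqrt2)^3=4/2^{3/2}=\sqrt2>1 .$$
The original proof bounds the entries of one factor inside a signed sum, which is valid only after taking absolute values of the other factor. It does prove decoupling when one factor is nonnegative. That case covers the motif tensors used in graph matching, and it appears earlier in Zhu, Chen, and Hayashi (2010, Theorem 5).

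Most work on signed and complex tensors comes from quantum information, where decoupling is additivity of the geometric measure of entanglement. Werner and Holevo (2002) gave an antisymmetric counterexample, and Zhu, Chen, and Hayashi showed that failure is typical for large unstructured tensors. For symmetric tensors, Chen, Zhu, and Wei (2011) proved additivity in dimension two when the Majorana points lie in a half sphere, which is automatic for $k=3$. Guo, Yao, and Zhou (2026) recently proved that the spectral norm is multiplicative on tensors of the form $T\otimes\overline T$; they also report independent work of Nilsson. Their theorem does not say when $\|T\otimes\overline T\|=\|T\|^2$.

We show that symmetry and high order force decoupling, and we find how high the order must be. Let $r$ be the smaller dimension of the two factors; the larger one is unrestricted. Let $\rho_A$ be the ratio of the complex spectral norm of $A$ to its spectral norm over the field in use. Our contributions are:

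1. If $\rho_A=\rho_B=1$, which is always so over $\mathbb C$, decoupling holds for $r\le k-2$ (§3.2). The worst-case threshold for such tensors is $r=2k(\ln k+\ln\ln k+O(\ln\ln\ln k))$ (§3.2, §4.2).
2. For all real symmetric tensors and $r\ge3$, decoupling holds when
$$k\ \ge\ C\,\frac{r}{\ln r}\Big(1+\frac{\ln\rho_A}{\ln r}\Big)\Big(1+\frac{\ln\rho_B}{\ln r}\Big).$$
As a condition on these parameters, this is optimal up to the absolute constant $C$ (§3.2, §4.3).
3. As $k\to\infty$, real Gaussian symmetric tensors decouple with high probability for $r\le2k\ln k$. For Kronecker squares, the constant $2$ is optimal (§5).

## 2. Definitions & Preliminaries

### 2.1. Tensor notation and dominant vectors

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. All tensors are symmetric. The factors $A$ and $B$ are nonzero, have $k\ge3$ modes, and have dimensions $m$ and $n$. Vector norms are Euclidean. Constants in $O(\cdot)$ are absolute unless we say otherwise.

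For a multi-index $\alpha$ with $|\alpha|=k$, let $A_\alpha$ be the entry in which index $i$ occurs $\alpha_i$ times. Then
$$Ax^k=\sum_\alpha\binom k\alpha A_\alpha x^\alpha,\qquad \|A\|_F^2=\sum_\alpha\binom k\alpha|A_\alpha|^2 .$$
We write $A(u^{k-j},v^j)$ for the multilinear form with repeated arguments. The spectral norm is
$$\|A\|_{\mathbb F}=\max\{|Ax^k| : x\in\mathbb F^m,\ \|x\|=1\},$$
and a maximizer is a *dominant vector*. Over $\mathbb R$ these are the dominant Z-eigenvectors, with eigenvalue $\lambda=Ax^k$. Over $\mathbb C$ they solve $Ax^{k-1}=\lambda\bar x$.

Over both fields, Banach's theorem (Banach, 1938; see also Hübener et al., 2009) states that
$$|A(x_1,\dots,x_k)|\le\|A\|_{\mathbb F}\|x_1\|\cdots\|x_k\|\qquad(x_i\in\mathbb F^m).\tag{2.1}$$
Set
$$\rho_A=\|A\|_{\mathbb C}/\|A\|_{\mathbb F},\qquad\rho=\rho_A\rho_B .$$
Splitting a complex vector into real and imaginary parts and using (2.1) gives $1\le\rho_A\le2^{k/2}$.

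### 2.2. Kronecker products and decoupling

The entries of $B\otimes A$ are the products $A(i_1,\dots,i_k)B(i_1',\dots,i_k')$, and its vectors are vectorized $m\times n$ matrices. It satisfies $(B\otimes A)(v\otimes u)^k=(Au^k)(Bv^k)$.

The pair $A,B$ *decouples* over $\mathbb F$ if $\|B\otimes A\|_{\mathbb F}=\|A\|_{\mathbb F}\|B\|_{\mathbb F}$. Equivalently, $v\otimes u$ is dominant whenever $u$ and $v$ are. The pair *decouples strictly* if every dominant vector of $B\otimes A$ has this form.

Let $X=\sum_{i=1}^p\sigma_iu_iv_i^T$ be a singular value decomposition over $\mathbb F$, with $\sigma_1\ge\dots\ge\sigma_p>0$. Multilinearity gives
$$(B\otimes A)\operatorname{vec}(X)^k=\sum_{|\alpha|=k}\binom k\alpha A_\alpha B_\alpha\,\sigma^\alpha ,\tag{2.2}$$
where the entries are taken in the orthonormal systems $(u_i)$ and $(v_i)$. Restricting to these systems does not increase any spectral norm.

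### 2.3. Complete symmetric polynomials

Let $h_d(\eta)=\sum_{|\alpha|=d}\eta^\alpha$, so that $\sum_dh_d(\eta)z^d=\prod_i(1-\eta_iz)^{-1}$. Suppose $\eta\ge0$, $\|\eta\|\le\frac12$, and $s=h_1(\eta)$. Since $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$, the generating function and its derivative give
$$\sum_dh_d(\eta)\le\min\{e^{s+1/4},e^{2s}\},\qquad\sum_dd\,h_d(\eta)\le2s\,e^{s+1/4}.\tag{2.3}$$

## 3. The dominant eigenvector of a Kronecker product

We expand (2.2) around the leading singular pair of $X$ and compare it with $\|X\|_F^k$.

### 3.1. Contraction lemmas

For $1\le j\le k$, define
$$\mu_j(A)=\binom kj^{1/2}\max\frac{|A(u^{k-j},v^j)|}{\|A\|_{\mathbb F}},$$
where the maximum is over orthonormal $u\in\mathbb F^m$ and $v\in\mathbb C^m$. It is $0$ if $m=1$.

**Lemma 3.1.** *For a tensor $A$ of any order $k$:*

(a) $\mu_j(A)^2\le e\sqrt j\,\rho_A^2$.

(b) *If $\mathbb F=\mathbb R$, then $\mu_j(A)^2\le\big(300(1+j^{-1}\ln\rho_A)\big)^j$.*

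*Proof.* Let $\|A\|_{\mathbb F}=1$ and $P(z)=A(u+zv)^k$. The coefficient of $z^j$ is $\binom kjA(u^{k-j},v^j)$, and $|P(z)|\le\rho_A(1+|z|^2)^{k/2}$.

(a) Use Cauchy's estimate on $|z|^2=j/(k-j)$, taking a limit if $j=k$. It gives $\mu_j^2\le\rho_A^2\,g(j)g(k-j)/g(k)$, where $g(l)=l!(e/l)^l$ and $g(0)=1$. The sequence $g$ increases, and $g(j)\le e\sqrt j$.

(b) First take $v$ real. Put $L=\ln\rho_A$ and $Q(z)=P(z)e^{-kz^2/2}$. Then $|Q|\le1$ on $\mathbb R$, and $|Q(z)|\le e^{L+k(\operatorname{Im}z)^2}$ everywhere. With $Y=\sqrt{(j+L)/k}$, the three lines theorem gives
$$|Q(z)|\le e^{2kY|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\le Y).$$
The circle $|z|=j/(kY)$ lies in this strip, and on it $k|z|^2\le j$. Hence $|P|\le e^{5j/2}$ there. Cauchy's estimate and $\binom kj\ge(k/j)^j$ yield
$$\binom kj|A(u^{k-j},v^j)|^2\le\big(e^5(1+L/j)\big)^j .$$
For complex $v$, apply the bound $\|\cdot\|_{\mathbb C}\le2^{j/2}\|\cdot\|_{\mathbb R}$ to the $j$-mode tensor $Au^{k-j}$ on $u^\perp$. Finally, $2e^5<300$. ∎

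The next lemma uses the Gaussian form of the inner product of polynomials (Bargmann, 1961). Its first step, a Cauchy–Schwarz reduction to a single tensor, is also used by Guo, Yao, and Zhou (2026, §2.1).

**Lemma 3.2.** *Let $S,T$ be complex tensors of dimension $p$ with $d\ge2$ modes. Put $c_\alpha=\binom d\alpha|S_\alpha T_\alpha|$ and $\Gamma=\|S\|_{\mathbb C}\|T\|_{\mathbb C}$. For $\sigma\in(0,\infty)^p$,*

(i) $\sum_\alpha c_\alpha\sigma^\alpha\le\Gamma h_d(\sigma)$;

(ii) $\sum_\alpha c_\alpha\sigma^\alpha\le\Gamma\|\sigma\|^2h_{d-2}(\sigma)$;

(iii) $\sum_\alpha c_\alpha\sigma^\alpha\sum_i\alpha_i/\sigma_i\le d\,\Gamma h_{d-1}(\sigma)$;

(iv) $\sum_\alpha c_\alpha\sigma^\alpha\sum_{i<l}\alpha_i\alpha_l\dfrac{(\sigma_i-\sigma_l)^2}{\sigma_i\sigma_l}\le e\,d\,\Gamma h_d(\sigma)$.

*Proof.* All weights are nonnegative, so by Cauchy–Schwarz we may assume $T=S$ and $\|S\|_{\mathbb C}=1$. Let $x$ have independent circular complex Gaussian coordinates with $\mathbb E|x_i|^2=\sigma_i$. Distinct monomials are orthogonal, and $\mathbb E|x^\beta|^2=\beta!\,\sigma^\beta$. Consequently, for every $l$-mode tensor $U$,
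$$\mathbb E|Ux^l|^2=l!\sum_\beta\binom l\beta|U_\beta|^2\sigma^\beta,\qquad\mathbb E\|x\|^{2l}=l!\,h_l(\sigma).$$

For (i), average $|Sx^d|^2\le\|x\|^{2d}$.

For (ii), the matrix $M=Sx^{d-2}$ has rows and columns of norm at most $\|x\|^{d-2}$, by (2.1). Average
$$\sum_{i,l}\sigma_i\sigma_l|M_{il}|^2\le\sum_{i,l}\tfrac12(\sigma_i^2+\sigma_l^2)|M_{il}|^2\le\|\sigma\|^2\|x\|^{2d-4}.$$

For (iii), average $\|Sx^{d-1}\|^2\le\|x\|^{2d-2}$ and use
$$\mathbb E\|Sx^{d-1}\|^2=\frac{(d-1)!}{d}\sum_\alpha c_\alpha\sigma^\alpha\sum_i\frac{\alpha_i}{\sigma_i}.$$

For (iv), Lemma 3.1(a) with $j=1$ gives
$$\|x\|^2\|Sx^{d-1}\|^2-|Sx^d|^2\le(e/d)\|x\|^{2d}.$$
Monomials remain orthogonal under the weight $\|x\|^2$. For $\beta=\alpha-e_i$,
$$\mathbb E\|x\|^2|x^\beta|^2=\beta!\,\sigma^\beta\sum_l(\beta_l+1)\sigma_l\ge\beta!\,\sigma^\beta\sum_l\alpha_l\sigma_l .$$
Averaging therefore gives
$$\sum_\alpha c_\alpha\sigma^\alpha\Big[\Big(\sum_i\frac{\alpha_i}{\sigma_i}\Big)\Big(\sum_l\alpha_l\sigma_l\Big)-d^2\Big]\le e\,d\,h_d(\sigma).$$
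The bracket equals the inner sum in (iv). ∎

We now fix notation for the rest of §3. Scale so that $\|A\|_{\mathbb F}=\|B\|_{\mathbb F}=1$, and let $r\ge\min(m,n)$ be a real number. For $X$ of rank $p\ge2$, scale so that $\sigma=(1,\tau)$ with $\tau=(\sigma_2,\dots,\sigma_p)$. Put
$$t=\|\tau\|,\qquad y=t\sqrt k,\qquad\theta=\sqrt{r/k},$$
so that $h_1(\tau)\le\theta y$. With the entries from (2.2), define
$$c_\alpha=\binom k\alpha|A_\alpha B_\alpha|,\qquad R(\eta)=\sum_{\alpha_1\le k-2}c_\alpha\,\eta_2^{\alpha_2}\cdots\eta_p^{\alpha_p}.$$
The entries $A_\alpha$ with $\alpha_1=k-j$ form a $j$-mode tensor of complex norm at most $\binom kj^{-1/2}\mu_j(A)$. Applying Lemma 3.2(ii) for each $j$ shows that, for positive $\eta$,
$$R(\eta)\le\|\eta\|^2\sum_{j=2}^k\mu_j(A)\mu_j(B)\,h_{j-2}(\eta).\tag{3.1}$$

**Lemma 3.3.** *There is an absolute $c_0>0$ with the following property. Suppose that*
$$\sqrt r+\ln\rho\le c_0k,\qquad9(1+\mu_2(A))(1+\mu_2(B))\le k.\tag{3.2}$$
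*Suppose also that every $X$ of rank at least two with $t\le10^{-3}$ satisfies*
$$\Delta:=\frac{4+2y^2}{y^2}\,(1+t^2)^{-k/2}R(\tau)<1 .$$
*Then $A,B$ decouple strictly.*

*Proof.* It suffices to show $\sum_\alpha c_\alpha\sigma^\alpha<\|\sigma\|^k$ whenever $p\ge2$.

First let $t>10^{-3}$. Put $a=(1+10^{-6})^{1/4}$ and $\zeta=a/\|\sigma\|\le1/a$. Since $\zeta h_1(\sigma)\le a\sqrt r$, Lemma 3.2(i) gives
$$\frac{\sum c_\alpha\sigma^\alpha}{\|\sigma\|^k}\le\rho\,a^{-k}\prod_i(1-\zeta\sigma_i)^{-1}\le\rho\,a^{-k}\exp\frac{a^2\sqrt r}{a-1}.$$
This is less than $1$ if $c_0$ is small.

Now let $t\le10^{-3}$. Put $a_i=A(u_1^{k-1},u_i)$ and $a'=(a_2,\dots,a_p)$, and define $b_i,b'$ likewise. The terms with $\alpha_1\ge k-1$ sum to at most $|a_1b_1|+kt\|a'\|\|b'\|$.

Choose a unit scalar $\omega\in\mathbb F$ and a unit vector $w\in\operatorname{span}_{\mathbb F}(u_2,\dots,u_p)$ with $\omega a_1=|a_1|$ and $\omega A(u_1^{k-1},w)=\|a'\|$. Let
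$$x(\phi)=u_1\cos\phi+w\sin\phi,\qquad\psi(\phi)=\operatorname{Re}\,\omega Ax(\phi)^k .$$
Then $\psi\le1$, $\psi(0)=|a_1|$, and $\psi'(0)=k\|a'\|$. The vectors $x$ and $\dot x$ are orthonormal, so
$$|\psi''|\le k(k-1)|A(x^{k-2},\dot x^2)|+k|Ax^k|\le M:=k(1+\sqrt2\,\mu_2(A)).$$
Taylor's theorem at $\phi=\psi'(0)/M$ gives $\psi'(0)^2\le2M(1-|a_1|)$. Hence
$$k\|a'\|^2\le3(1+\mu_2(A))(1-|a_1b_1|),$$
and the same holds for $B$. By (3.2), the terms with $\alpha_1\ge k-1$ sum to at most
$$|a_1b_1|+y(1-|a_1b_1|)\le\max\{1,y\}\le1+y^2/4 .$$
Since $\|\sigma\|^k=(1+t^2)^{k/2}\ge1+y^2/2$, we conclude that
$$\frac{\sum c_\alpha\sigma^\alpha}{\|\sigma\|^k}\le\frac{4+y^2+y^2\Delta}{4+2y^2}<1.\qquad∎$$

The last lemma is proved in Appendix A.

**Lemma 3.4.** *If $\sigma\in[0,\infty)^p$ and $d\ge p+1$, then $h_d(\sigma)\le h_1(\sigma)\|\sigma\|^{d-1}$.*

### 3.2. Dominant Z-eigenpairs

Our first theorem has no unspecified constant.

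**Theorem 3.5.** *If $\min(m,n)\le k-2$, then $\|B\otimes A\|_{\mathbb C}=\|A\|_{\mathbb C}\|B\|_{\mathbb C}$. In this range, real tensors with $\rho=1$ also decouple over $\mathbb R$.*

*Proof.* Let $\|A\|_{\mathbb C}=\|B\|_{\mathbb C}=1$. Let $X$ be dominant with $\|X\|_F=1$, with its phase chosen so that (2.2) equals $\lambda=\|B\otimes A\|_{\mathbb C}$. Keep the singular vectors fixed. Then $\sigma$ maximizes the real part of (2.2) on the real unit sphere, so the gradient of that real part is $k\lambda\sigma$. Summing its coordinates and using Lemma 3.2(iii),
$$k\lambda h_1(\sigma)\le\sum_\alpha c_\alpha\sigma^\alpha\sum_i\frac{\alpha_i}{\sigma_i}\le k\,h_{k-1}(\sigma).$$
Since $p\le k-2$, Lemma 3.4 gives $\lambda\le1$. The real statement follows from $\|B\otimes A\|_{\mathbb R}\le\|B\otimes A\|_{\mathbb C}$. ∎

For large $k$, the range is wider by a logarithmic factor.

**Theorem 3.6.** *There is an absolute constant $C$ such that, over either field, $A,B$ decouple strictly whenever some $r\ge\min(m,n)$ satisfies*
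$$C\rho\,e^{r/(2k)}\le r .$$

*Proof.* The hypothesis says
$$\frac\rho k\le\frac{\theta^2e^{-\theta^2/2}}{C}\le\frac{2e^{-\theta^2/4}}C.\tag{3.3}$$
For large $C$, this implies that $k$ is large, $\rho\le2k/C$, and $\theta^2\le4\ln k$. Lemma 3.1(a) gives $\mu_2(A)\le2\rho_A$ and $\mu_2(B)\le2\rho_B$, so (3.2) holds. It remains to prove $\Delta=O(1/C)$ for $t\le10^{-3}$.

By (3.1), Lemma 3.1(a), and (2.3),
$$R(\eta)\le7\rho\|\eta\|^2(1+s)e^s\qquad\text{for }\|\eta\|\le\tfrac12,\ s=h_1(\eta).\tag{3.4}$$
We also have
$$(1+t^2)^{-k/2}\le e^{-y^2/2+y^4/(4k)}\le e^{-0.49y^2}.\tag{3.5}$$

*Case 1: $\theta\le1$ or $|y-\theta|\ge\theta/2$.* Put $\delta=|y-\theta|$. Then $\theta\le1+2\delta$ and $y\le1+3\delta$. By (3.3)–(3.5),
$$\Delta\le\frac7C\,\theta^2(4+2y^2)(1+\theta y)\,e^{-\delta^2/2+0.01y^2}=O(1/C).$$

*Case 2: $\theta>1$ and $\theta/2<y<3\theta/2$.* Now $y^2\le9\ln k$, so (3.5) gives $\Delta\le36e^{-y^2/2}R(\tau)$ for large $k$. Let $Z(\alpha)=\sum_{l\ge2}\alpha_l/\sigma_l$. We split $R(\tau)=R_1+R_2+R_3$.

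Let $R_1$ contain the terms with $\alpha_1<k/2$. They have degree above $k/2$ in $\tau$, so by (3.4),
$$R_1\le2^{-k/2}R(2\tau)\le2^{-k/2}\rho\,e^{4\theta y}\le2^{-k/2}k^{24}\rho=O(\rho/k)=O(1/C).$$

Let $R_2$ contain the terms with $\alpha_1\ge k/2$ and $Z\ge r/256$. For these, the weight in Lemma 3.2(iv) is at least $\alpha_1(1-t)^2Z\ge kr/1024$. By (2.3), $h_k(\sigma)\le e^{\theta y+1/4}$. Thus
$$e^{-y^2/2}R_2=O\big(\rho\,e^{\theta y-y^2/2}/r\big)=O\big(\rho\,e^{\theta^2/2}/r\big)=O(1/C).$$

The remaining terms have $Z<r/256$, and hence $8Z/k\le y^2/8$. Put $\eta_l=\sigma_le^{-8/(k\sigma_l)}$ for $l\ge2$, so that $\sigma^\alpha=e^{8Z/k}\prod_{l\ge2}\eta_l^{\alpha_l}$. We have $\|\eta\|\le t$. From $e^{-x}\le1/x$ we get $\eta_l\le k\sigma_l^2/8$, so $h_1(\eta)\le y^2/8$. By (3.4),
$$e^{-y^2/2}R_3\le e^{-3y^2/8}R(\eta)\le7\,\frac\rho k\,y^2e^{-y^2/8}=O(1/C).$$
Lemma 3.3 completes the proof. ∎

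Theorem 3.6 requires $\rho=O(k)$, whereas $\rho$ can be exponential in $k$. The next theorem has the correct dependence on the two ratios throughout their range.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Let $A,B$ be real, let $r\ge\max\{3,\min(m,n)\}$, and put*
$$\Lambda=\Big(1+\frac{\ln\rho_A}{\ln r}\Big)\Big(1+\frac{\ln\rho_B}{\ln r}\Big).$$
*If $k\ge C\Lambda r/\ln r$, then $A,B$ decouple strictly over $\mathbb R$.*

*Proof.* Write $\ell=\ln r\ge1$, $L_A=\ln\rho_A$, and $L_B=\ln\rho_B$. From $\ell\le\sqrt r$ and $\ell^3\le2r$ we obtain
$$\Lambda\ell\le\Lambda\sqrt r\le k/C,\qquad L_A+L_B\le\Lambda\ell,\qquad(1+L_A)(1+L_B)\le\Lambda\ell^2\le2k/C .$$
With Lemma 3.1(b), this proves (3.2) for large $C$.

Let $t\le10^{-3}$ and $q=(\ell+y^2)/8$. For $L\ge0$,
$$(1+L/j)^j\le\max\{1,q/j\}^j(1+L/q)^j\le e^q(1+L/q)^j .$$
Lemma 3.1(b) therefore gives $\mu_j(A)\mu_j(B)\le e^qD^j$, where
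$$D=300\sqrt{(1+L_A/q)(1+L_B/q)}\le2400\sqrt\Lambda .$$
Since $t^2/q\le8/k$ and $1/q\le8/\ell$, for large $C$ we have
$$D^2t^2\le300^2\big(t^2+72\Lambda\ell/k\big)\le\tfrac14 .$$
Now (3.1) and (2.3), applied to $D\tau$, give $R(\tau)\le t^2e^qD^2e^{2D\theta y}$. For large $C$,
$$2D\theta y\le y^2/4+4D^2r/k\le y^2/4+\ell/8 .$$
Combining these with (3.5),
$$\Delta\le(4+2y^2)e^{-0.115y^2}\,\frac{D^2r^{1/4}}k=O(1/C).$$
Lemma 3.3 applies. ∎

**Observations.** Only the smaller dimension enters these theorems. Over $\mathbb C$ they therefore extend by induction to any number of factors, all but one of which satisfy the dimension bound. In particular, the geometric measure of entanglement $-2\log\|\psi\|_{\mathbb C}$ is additive on all symmetric pure states of $k\ge4$ qubits. For such states, Theorem 3.5 removes the half-sphere condition of Chen, Zhu, and Wei.

## 4. Limits of decoupling

Testing a Kronecker square on the identity matrix is a standard source of counterexamples (Werner and Holevo, 2002; Zhu, Chen, and Hayashi, 2010). To reach the thresholds of §3, we use a matrix with one large singular value and many small equal ones.

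### 4.1. Tensors with small spectral norm

A *Gaussian* tensor with $j$ modes is defined by $Gx^j=\sum_\alpha\binom j\alpha^{1/2}g_\alpha x^\alpha$, with independent real standard normal $g_\alpha$. Bounds of the following kind are known (Kozhasov and Tonelli-Cueto, 2022; Dartois and McKenna, 2026). We include a short proof.

**Lemma 4.1.** *There are absolute constants $K,c>0$ such that, for $j\ge2$:*

(a) *For each $\nu\ge1$ there is a real $j$-mode tensor $T$ of dimension $\nu$ with $\|T\|_{\mathbb C}=1$ and $\|T\|_F^2\ge\nu^j/(j!\,K\nu\ln j)$.*

(b) *A Gaussian $j$-mode tensor of dimension $\nu\ge2$ satisfies*
$$c\,\nu\ln j\le\|G\|_{\mathbb R}^2\le\|G\|_{\mathbb C}^2\le4K\nu\ln j$$
*with probability $1-O(1/\ln j)$.*

*Proof.* The complex unit sphere has a $1/(2j)$-net of size at most $(5j)^{2\nu}$. By (2.1), $\|G\|_{\mathbb C}$ is at most twice the maximum of $|Gx^j|$ on the net. The real and imaginary parts of each value are centered Gaussians of variance at most $1$. Hence $\mathbb E\|G\|_{\mathbb C}^2\le K\nu\ln j$. Since $\mathbb E\|G\|_F^2=\binom{\nu+j-1}j\ge\nu^j/j!$, some rescaled realization satisfies (a).

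For (b) we may assume that $j$ is large. Take at least $(j/8)^{(\nu-1)/2}$ points $w$ in the ball of radius $\frac12$ in $\mathbb R^{\nu-1}$, with mutual distances at least $\sqrt{2/j}$. The unit vectors $x=(w,\sqrt{1-\|w\|^2})$ have pairwise inner products in $[0,1-1/j]$. So the standard normal variables $Gx^j$ have pairwise covariances at most $1/e$. By Sudakov's inequality, $\mathbb E\|G\|_{\mathbb R}$ is at least a constant times $\sqrt{\nu\ln j}$.

Both norms are $1$-Lipschitz in $(g_\alpha)$, so their variances are at most $1$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives (b). ∎

### 4.2. The threshold dimension

Let $N(k)$ be the largest $N$ such that all complex pairs with $k$ modes and $\min(m,n)\le N$ decouple. Theorem 3.5 says that $N(k)\ge k-2$.

**Theorem 4.2.** *For an absolute constant $C'$ and all large $k$,*
$$2k(\ln k+\ln\ln k-C')\le N(k)\le2k(\ln k+\ln\ln k+\ln\ln\ln k+C').$$
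*The same bounds hold for the corresponding threshold for real pairs with $\rho=1$.*

*Proof.* For the lower bound, apply Theorem 3.6 with $r=2k\ln(k\ln k/C)$.

For the upper bound, let $j=\lceil2\ln(C_1k\ln k\ln\ln k)\rceil$ with $C_1$ a large constant, and let $\nu=jk$. Take $T$ from Lemma 4.1(a). For $x=(x_0,w,x_*)$ with $w$ of dimension $\nu$, define
$$Ax^k=a\,x_0^{k-j}\,Tw^j+x_*^k,\qquad a=(1-j/k)^{-(k-j)/2}(k/j)^{j/2}.$$
The first summand has modulus at most $\|(x_0,w)\|^k$. Hence $\|A\|_{\mathbb R}=\|A\|_{\mathbb C}=1$.

The matrix $X=\operatorname{diag}\big(\sqrt{1-j/k},\sqrt{j/(k\nu)}\,I_\nu,0\big)$ has Frobenius norm $1$. By (2.2) and $\binom kj\le k^j/j!$,
$$(A\otimes A)\operatorname{vec}(X)^k=\frac{a\|T\|_F^2}{\binom kj\nu^{j/2}}\ge\frac{(1-j/k)^{-(k-j)/2}}{K\nu\ln j}\ge\frac{e^{j/2-j^2/(2k)}}{Kjk\ln j}.$$
For large $k$ we have $j\le3\ln k$, so this exceeds $1$ when $C_1$ is large. Thus decoupling fails over both fields in dimension $jk+2$. ∎

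### 4.3. The dependence on the complex norm

The next result shows that Theorem 3.7 is optimal up to its constant. The restriction $L_A,L_B\le k$ loses nothing, because $\rho_A,\rho_B\le2^{k/2}$.

**Theorem 4.3.** *There is an absolute $c_1>0$ with the following property. Let $r,k\ge3$ be integers, let $L_A,L_B\in[0,k]$, and suppose*
$$k\le c_1\frac r{\ln r}\Big(1+\frac{L_A}{\ln r}\Big)\Big(1+\frac{L_B}{\ln r}\Big).$$
*Then there are real $k$-mode tensors $A,B$ of dimension $r$, with $\ln\rho_A\le L_A$ and $\ln\rho_B\le L_B$, that do not decouple over $\mathbb R$.*

*Proof.* Let $\nu=r-2$. We will choose $j$ with $2\le j\le k$ below. Take $T$ from Lemma 4.1(a), and put
$$M_A=\max\{j,L_A\},\qquad d=d_A=\lfloor\sqrt{kM_A}/j\rfloor .$$
Then $1\le d\le k/j$. Define the vector-valued polynomial
$$s(x_0,w)=\sum_{2l+1\le d}(-1)^l\binom d{2l+1}x_0^{d-1-2l}(w^Tw)^l\,w,$$
and set
$$Ax^k=e^{-j/2}x_0^{k-jd}\;T\,s(x_0,w)^j+x_*^k .$$

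For real arguments, $\|s\|=|\operatorname{Im}(x_0+\mathrm i\|w\|)^d|\le\|(x_0,w)\|^d$. Hence $\|A\|_{\mathbb R}=1$.

For complex arguments, $\|s\|\le(|x_0|+\|w\|)^d$. By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,
$$|x_0|^{k-jd}(|x_0|+\|w\|)^{jd}\le\Big(|x_0|+\frac{jd}k\|w\|\Big)^k\le e^{M_A/2}\|(x_0,w)\|^k .$$
Hence $\rho_A\le e^{(M_A-j)/2}\le e^{L_A}$. Construct $B$ in the same way from $L_B$, with the same $T$.

The part of $Ax^k$ of degree $j+2l$ in $w$ is
$$(-1)^l\kappa_l\,x_0^{k-j-2l}(w^Tw)^l\,Tw^j,\qquad\kappa_l\ge0,\quad\kappa_0=e^{-j/2}d_A^j .$$
The same description holds for $B$. Therefore $A_\alpha B_\alpha\ge0$ for every $\alpha$.

Take $X=\operatorname{diag}(1,\sqrt{j/(k\nu)}\,I_\nu,0)$, so that $\|X\|_F^k\le e^{j/2}$. Keep only the terms of (2.2) with $l=0$, and use $d_Ad_B\ge k\sqrt{M_AM_B}/(4j^2)$. This gives
$$\|B\otimes A\|_{\mathbb R}\ge\frac{e^{-3j/2}(d_Ad_B)^j\|T\|_F^2}{\binom kj}\Big(\frac j{k\nu}\Big)^{j/2}\ge\frac1{K\nu\ln j}\Big(\frac{\nu M_AM_B}{16e^3kj^3}\Big)^{j/2}.\tag{4.1}$$

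Let $\ell=\ln r$. If $k\ge\ell$, choose $j=\lceil\ell\rceil\le2\ell$. The hypothesis gives $\nu M_AM_B/(kj^3)\ge1/(96c_1)$, while $\nu\ln j\le e^{2j}$. So (4.1) exceeds $1$ for small $c_1$.

If $k<\ell$, the hypothesis gives $3\le4c_1r/\ell$, so $r$ is large when $c_1$ is small. Choose $j=3$. Then (4.1) is at least a constant times $(r/\ell^3)^{1/2}$, which exceeds $1$. ∎

## 5. Decoupling for random tensors

The leading term of Theorem 4.2 also governs Gaussian tensors, although their ratio $\rho_A$ need not equal $1$.

**Theorem 5.1.** *Let $k\to\infty$, with dimensions allowed to depend on $k$.*

(a) *Let $A,B$ be real Gaussian tensors with any joint distribution. If $\min(m,n)\le2k\ln k$, they decouple strictly over $\mathbb R$ with probability $1-O(1/\ln k)$.*

(b) *Fix $\delta>0$. If $G$ is a real Gaussian tensor of dimension $n\ge(2+\delta)k\ln k$, then $\|G\otimes G\|_{\mathbb R}>\|G\|_{\mathbb R}^2$ with probability tending to $1$.*

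*Proof.* (a) The case $\min(m,n)=1$ is trivial. Otherwise Lemma 4.1(b) gives $\rho=O(1)$ with the stated probability. Apply Theorem 3.6 with $r=2k\ln k$.

(b) Here constants may depend on $\delta$. Put $\nu=n-1$, $j=\lfloor(2+\delta/2)\ln k\rfloor$, and $\xi=\nu/(jk)$. For large $k$ we have $\xi\ge1$. Let $X=\operatorname{diag}\big(\sqrt{1-j/k},\sqrt{j/(k\nu)}\,I_\nu\big)$. Then (2.2) equals $\sum_\alpha g_\alpha^2\sigma^\alpha$.

There are at least $\nu^j/j!$ indices with $\alpha_1=k-j$. With probability tending to $1$, the average of their $g_\alpha^2$ is at least $\frac12$. Using $(1-j/k)^{k-j}\ge e^{-j}$ and $j!\le e\sqrt j(j/e)^j$, we obtain
$$\|G\otimes G\|_{\mathbb R}\ge\frac{(e\xi)^{j/2}}{2e\sqrt j}\ge\frac{\xi\,k^{1+\delta/4}}{2e^{3/2}\sqrt j}.$$
By Lemma 4.1(b), $\|G\|_{\mathbb R}^2=O(\xi k\ln^2k)$ with probability tending to $1$. This is smaller for large $k$. ∎

## 6. Discussion

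Nonnegativity is one reason for dominant eigenpairs to decouple, and high order is a second. For signed real tensors, the worst-case order needed is fixed, up to a constant, by the smaller dimension and the gaps between the real and complex norms. The example in the introduction belongs to the family $\operatorname{Re}(x_1+\mathrm ix_2)^k$, whose ratio $2^{k/2-1}$ is exponential in $k$.

The constants in Theorems 3.6 and 3.7 are large and have not been optimized. At small orders, only Theorem 3.5 is of practical use.

Two questions remain. The term $\ln\ln\ln k$ in Theorem 4.2 comes entirely from the factor $\ln j$ in Lemma 4.1(a), and we do not know whether it is needed. Also, Theorem 5.1(b) concerns Kronecker squares only. Two independent Gaussian tensors may continue to decouple well beyond dimension $2k\ln k$.

## Appendix A. Proof of Lemma 3.4

Let $\sigma$ maximize the scale-invariant function
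$$\Psi=\ln h_d-\ln h_1-(d-1)\ln\|\sigma\|$$
over nonzero nonnegative vectors. We must show $\Psi(\sigma)\le0$. Deleting zero coordinates preserves the hypothesis $d\ge p+1$, and $\Psi=0$ when $p=1$. So assume $\sigma>0$ and $p\ge2$, which gives $d\ge3$.

We write $h_l(\sigma,\xi)$ for $h_l$ with the variable $\xi$ appended. Since $\partial_ih_d(\sigma)=h_{d-1}(\sigma,\sigma_i)$, we have $h_d\,\partial_i\Psi=q(\sigma_i)$, where
$$q(\xi)=h_{d-1}(\sigma,\xi)-\frac{h_d(\sigma)}{h_1(\sigma)}-\frac{(d-1)h_d(\sigma)}{\|\sigma\|^2}\,\xi .$$
The function $q$ is strictly convex for $\xi>0$, and it vanishes at every $\sigma_i$. So the coordinates take at most two values.

Suppose there are two values and the larger one, $a$, occurs at least twice. Replace two copies by $a\pm\varepsilon$. The generating function shows that $h_d$ increases by $\varepsilon^2h_{d-2}(\sigma,a,a)+O(\varepsilon^4)$. Thus $\Psi$ changes by $\varepsilon^2q'(a)/h_d+O(\varepsilon^4)$. Strict convexity gives $q'(a)>0$, which contradicts maximality.

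We may therefore take $\sigma=(1,z,\dots,z)$, with $0<z\le1$ repeated $\nu=p-1$ times. It suffices to show that $\Psi$ is nonincreasing along this curve, since it vanishes at $z=0$. Scale invariance gives $\partial_1\Psi+\nu z\,\partial_2\Psi=0$. Hence $d\Psi/dz=\nu\,\partial_2\Psi$ is a negative multiple of $q(1)-q(z)$. Moreover,
$$q(1)-q(z)=\frac{(1-z)W(z)}{1+\nu z^2},\qquad W(z)=(1+\nu z^2)\,h_{d-2}(\sigma,1,z)-(d-1)h_d(\sigma).$$
We show $W\ge0$ on $[0,1]$. We have
$$h_d(\sigma)=\sum_{j=0}^d\binom{\nu+j-1}jz^j,\qquad h_{d-2}(\sigma,1,z)=\sum_{j=0}^{d-2}(d-1-j)\binom{\nu+j}jz^j .$$
So $W$ has degree at most $d$ and zero constant term. For $1\le j\le d-1$, its coefficient of $z^j$ is
$$j\binom{\nu+j-1}j\left[\frac{d-1-j}\nu+\frac{(d+1-j)(j-1)}{\nu+j-1}-1\right].$$
The bracket is at least
$$\frac{(d-1-j)+2(j-1)}{\nu+j-1}-1=\frac{d-2-\nu}{\nu+j-1}\ge0 .$$
Only the coefficient of $z^d$ can be negative, so $W(z)\ge z^dW(1)$ on $[0,1]$. Finally,
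$$W(1)=(d-1)\binom{p+d-1}d\Big(\frac d{p+1}-1\Big)\ge0.\qquad∎$$
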